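# Rank-$k$ Approximation from Matrix–Vector Products: Tight Bounds for Every Rank and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many matrix–vector products a randomized algorithm needs to compute a rank-$k$ approximation of an $n\times n$ matrix. For all $k\le n/2$ and all relative errors $\epsilon$ below an absolute constant, the answer in Frobenius norm is
$$\Theta\big(\min\{n,\ k\,\epsilon^{-1/3}\log^{2/3}(1/\epsilon)\}\big).$$
In spectral norm, and for the explained-variance objective of principal component analysis, it is $\Theta(\min\{n,\ k\log(n/k)/\sqrt\epsilon\})$. The Frobenius result improves the previous upper and lower bounds even for $k=1$. Our algorithm preconditions block Krylov iteration with a low-rank sketch. Our lower bounds hide a planted-kernel problem among decoy eigenvalues, which forces any moderately accurate algorithm to solve that problem to high precision.

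## 1 Introduction

Principal component analysis (PCA) summarizes a data matrix $A\in\mathbb R^{n\times n}$ by projecting its rows onto a $k$-dimensional subspace. In many learning problems $A$ is a Hessian, a kernel matrix or a large sparse matrix, and the only affordable operation is to multiply it by a vector. The standard methods are therefore Krylov methods [Saa80, MM15].

These methods suggest that each of the $k$ components must be paid for separately, at a price that includes a logarithm for the random start. This paper studies the following question: *what is the least number of products with which **any** adaptive algorithm can find a near-optimal rank-$k$ subspace?* We answer it up to constant factors for the three usual meanings of "near-optimal".

For the Frobenius norm, Bakshi, Clarkson and Woodruff [BCW22] showed that $\tilde O(k/\epsilon^{1/3})$ products suffice, and that $\Omega(1/\epsilon^{1/3})$ are necessary when $k=1$. Bakshi and Narayanan [BN23] narrowed the rank-one gap to a factor of $\log(1/\epsilon)$. These works leave open both that factor and the dependence on $k$. The difficulty is that the natural hard instances have dimension comparable to the number of queries. The techniques that yield a factor of $k$ or a logarithm [SER18, CDLLN23, BN23] need a polynomially larger dimension. Our technique has no such requirement.

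***Notion of cost:*** A query returns $Av$ or $A^\top v$ exactly. The vector $v$ may depend measurably on earlier answers and on the algorithm's coins. Only queries are counted.

### 1.1 Problem definition: Rank-$k$ approximation

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and put $\tau=\sum_{i>k}\sigma_i^2$. The algorithm outputs $W\in\mathbb R^{n\times k}$ with orthonormal columns. We consider the Frobenius, spectral and variance criteria:
$$\|A(I-WW^\top)\|_F\le(1+\epsilon)\sqrt\tau,\tag{F}$$
$$\|A(I-WW^\top)\|\le(1+\epsilon)\sigma_{k+1},\tag{S}$$
$$\|AW\|_F^2\ge(1-\epsilon)\textstyle\sum_{i\le k}\sigma_i^2.\tag{V}$$
Let $Q_F,Q_S,Q_V$ be the smallest query budgets with which the respective criterion can be met, with probability at least $2/3$, on every $A$.

#### 1.1.1 Our contributions

**Informal Theorem 1.1** (Theorems 3.1 and 3.2, and Corollary 4.3). *For all $1\le k\le n/2$ and all $\epsilon$ below an absolute constant,*
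$$Q_F=\Theta\Big(\min\Big\{n,\ \frac{k\log^{2/3}(1/\epsilon)}{\epsilon^{1/3}}\Big\}\Big),\qquad Q_S,\,Q_V=\Theta\Big(\min\Big\{n,\ \frac{k\log(n/k)}{\sqrt\epsilon}\Big\}\Big).$$

The proof rests on three ideas.

***A determinant that measures progress:*** We plant a $k$-dimensional kernel in a Wishart matrix and track its volume after projecting out the queries. The posterior of the projected kernel has an explicit density, which limits how much one query can shrink this volume. The limit applies to all $k$ directions together, and it holds until half of the matrix has been read.

***Decoy eigenvalues:*** The determinant argument shows that high precision is expensive, whereas (F), (S) and (V) ask only for moderate precision. To connect the two, we give each eigenvalue just below the top many statistically identical companions. By symmetry, nearly all of an algorithm's error in this part of the spectrum falls on the companions. A simulator that knows which ones they are can delete that error.

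***Preconditioning by a sketch:*** If the tail $\tau$ is large, (F) is lenient and block Krylov iteration is fast enough. If it is very small, a low-rank sketch already solves the problem. Between these cases we use the sketch as a preconditioner, which gives the exponent $2/3$ on the logarithm.

### 1.2 Comparison to prior work

Tables 1 and 2 list the closest results known to us. Every upper bound can also be capped at $n$.

| Work | Bound | Range |
|---|---|---|
| [BCW22] | $O(k\epsilon^{-1/3}\log(n/\epsilon))$ | all $k$ |
| [BN23] | $O(\epsilon^{-1/3}\log(1/\epsilon))$ | $k=1$ |
| [BCW22] | $\Omega(\epsilon^{-1/3})$ | $k=1$ |
| This work | $\Theta(\min\{n,k\epsilon^{-1/3}\log^{2/3}(1/\epsilon)\})$ | $k\le n/2$ |

*Table 1: Query bounds for the Frobenius criterion.*

| Work | Task | Bound | Range |
|---|---|---|---|
| [MM15] | (S), (V) | $O(k\log n/\sqrt\epsilon)$ | all $k$ |
| [SER18] | top-$k$ eigenspace | $\Omega(k\log n/\sqrt\epsilon)$ | $n\ge\mathrm{poly}(k/\epsilon)$ |
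| [BHSW20] | top eigenvalue | $\Omega(n)$ | $n\asymp\epsilon^{-1/2}$ |
| [BN23] | (S) | $\Omega(\log n/\sqrt\epsilon)$ | $k=1$, $n\ge\mathrm{poly}(1/\epsilon)$ |
| This work | (S), (V) | $\Theta(\min\{n,k\log(n/k)/\sqrt\epsilon\})$ | $k\le n/2$ |

*Table 2: Query bounds for the spectral and variance criteria.*

Our lower bound starts from the observation of [BHSW20] that the unexplored Schur complement of a Wishart matrix is again Wishart. Related arguments have recently been used for matrix games [WF26]. Our planted model is an extreme case of the negatively spiked Wishart model [PWBM18]. Large eigenvalue multiplicities also produce the logarithm in [BN23]. There the whole bulk is repeated, while we add companions only near the top, which keeps $\tau$ small.

On the algorithmic side, the trade-off between a wide, shallow Krylov space and a narrow, deep one comes from [BCW22]; see also [MMM24]. Running Lanczos on a shifted, preconditioned matrix goes back to Morgan and Scott [MS93]. Sketches serve as preconditioners for linear systems in [FTU23]. Our upper bound for (S) and (V) is a routine refinement of [MM15], included to obtain $\log(n/k)$.

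## 2 Background: Gaussian matrices and Krylov spaces

Logarithms are natural, and $C$ denotes an absolute constant that may change between lines. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$, and $T_q$ for the Chebyshev polynomial of degree $q$.

**Fact 2.1** ([HMT11, Propositions 10.1–10.2 and Theorems 10.5–10.6]).

1. *For fixed $S,T$ and Gaussian $G$, $\ \mathbb E\|SGT\|\le\|S\|\|T\|_F+\|S\|_F\|T\|$.*
2. *If $G$ is $x\times y$ Gaussian with $y\ge x+2$, then $\mathbb E\|G^\dagger\|_F^2=\frac{x}{y-x-1}$ and $\mathbb E\|G^\dagger\|\le\frac{e\sqrt y}{y-x}$.*
3. *Let $B$ be $n\times n$, let $2\le r\le n/2$, and let $\Omega$ be $n\times2r$ Gaussian. Let $\Pi$ project onto the range of $B\Omega$, and put $f^2=\sum_{j>r}\sigma_j(B)^2$. Then $\mathbb E\|(I-\Pi)B\|_F\le\sqrt3f$ and $\mathbb E\|(I-\Pi)B\|\le3\sigma_{r+1}(B)+4f/\sqrt r$.*

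**Fact 2.2** ([DS01, Mui82]). *Let $G$ be $x\times y$ Gaussian with $y\ge x$. Then $\Pr[\|G\|>\sqrt x+\sqrt y+z]\le e^{-z^2/2}$. The eigenvalues $0<\mu_1<\dots<\mu_x$ of $GG^\top$ have density proportional to*
$$\prod_j\mu_j^{(y-x-1)/2}e^{-\mu_j/2}\prod_{i<j}(\mu_j-\mu_i).$$

For $S\succeq0$, the *Ritz values* $\theta_1(S,\mathcal S)\ge\theta_2(S,\mathcal S)\ge\cdots$ and the *Ritz vectors* are the eigenvalues and eigenvectors of the compression of $S$ to $\mathcal S$. Ritz values beyond $\dim\mathcal S$ are set to zero. They grow with $\mathcal S$ and never exceed the corresponding eigenvalues of $S$.

Let $\mathcal K_q(S)$ be the range of $[\Omega,S\Omega,\dots,S^{q+1}\Omega]$, where $\Omega$ is a fresh $n\times(2k+2)$ Gaussian matrix. Appendix A proves the following version of the classical convergence bound [Saa80].

**Lemma 2.3.** *Let $S\succeq0$ have eigenvalues $s_1\ge\dots\ge s_n$, let $g,\delta\in(0,1]$, and let $\mathcal K=\mathcal K_q(S)$. Put*
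$$\omega=s_{k+1}+\tfrac1k\textstyle\sum_{j>k}s_j,\qquad\Delta=100\,\omega\,\delta^{-2}e^{-q\sqrt g}.$$
*With probability at least $1-\delta$, the following hold for every $i\le k$.*

(a) *$\theta_i(S,\mathcal K)\ge s_i/(1+g)-\Delta$.*

(b) *If $s_i\ge(1+g)s_{k+1}$ and $s_i>0$, then $\theta_i(S,\mathcal K)\ge s_i-\Delta$ and $\|(I-\Pi_{\mathcal K})S^{1/2}U_i\|^2\le\Delta$. Here $U_i$ holds the top $i$ eigenvectors of $S$.*

## 3 Rank-$k$ approximation via preconditioned block Krylov

Write $M=A^\top A$ and $\lambda_i=\sigma_i^2$. For (F) it is enough to find a subspace whose first $k$ Ritz values are accurate to about $\alpha=\epsilon\tau/k$.

***Algorithmic ideas:*** Algorithm 1 builds this subspace in three stages.

*Sketching.* After $O(r)$ queries, $M$ is known up to a remainder of norm $\beta\approx\tau/r$. We aim to finish with Krylov depth about $\sqrt{\beta/\alpha}\log(1/\epsilon)$, and we choose $r$ to balance the two costs.

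*Locating the difficult eigenvalues.* Plain block Krylov iteration at this depth finds every wanted eigenvalue outside a short window above $\lambda_{k+1}$. It also locates that window.

*Searching the window.* We cover the window by shifts $\sigma$ spaced $\alpha$ apart. For each shift we look for directions on which $M-\sigma I$ is nonnegative. Congruence preserves this property, so we may precondition. A longer window needs more shifts, but the preconditioner then improves by a compensating factor.

> **Algorithm 1: Preconditioned block Krylov**
>
> **Input:** $A$, $k$, and $\epsilon\le1/10$. Let $C_0$ be a large absolute constant. Set $\ell=\log(1/\epsilon)$, $t=\lceil(\ell^2/\epsilon)^{1/3}\rceil$, $r=kt$ and $\kappa=50/(t\epsilon)$. If $2r>n$, read $A$ and solve exactly.
>
> 1. Draw $n\times2r$ Gaussian matrices $\Omega,\Omega'$. Let $\mathcal Q$ be the range of $[A^\top\Omega,\ M^2\Omega']$, and put $\Pi^\perp=I-\Pi_{\mathcal Q}$ and $E=\Pi^\perp M\Pi^\perp$. Multiply $M$ by a basis of $\mathcal Q$. This determines $\widehat M=M-E$.
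> 2. Let $\hat e$ be the average of $z^\top Ez$ over $1000$ Gaussian vectors $z$. Put $\hat\tau=2\hat e+\sum_{i>k}\theta_i(M,\mathcal Q)$, $\alpha=\epsilon\hat\tau/k$ and $\beta=\kappa\alpha=50\hat\tau/r$.
> 3. Compute $\mathcal K=\mathcal K_q(M)$ with $q=\lceil C_0\ell\sqrt\kappa\rceil$. Put $\vartheta=\theta_k(M,\mathcal K)$ and $\mathcal S=\mathcal Q+\mathcal K$.
> 4. If $0<\beta\le\vartheta\le\beta\sqrt\kappa$, put $\rho=\vartheta/\beta$, $\eta=\beta/\rho^2$ and $q'=\lceil C_0\ell\sqrt\kappa/\rho\rceil$. For each $\sigma=\vartheta+j\alpha$ with $j=0,\dots,\lfloor3\rho+1\rfloor$:
>    - let $P_\sigma$ be the function $x\mapsto\max\{|x-\sigma|,\eta\}$ applied to $\widehat M$;
>    - let $S_\sigma=I+P_\sigma^{-1/2}(M-\sigma I)P_\sigma^{-1/2}$;
>    - add $P_\sigma^{-1/2}\mathcal K_{q'}(S_\sigma)$ to $\mathcal S$.
> 5. **Output** the top $k$ Ritz vectors $w_1,\dots,w_k$ of $M$ on $\mathcal S$.

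### 3.1 Cost and accuracy analysis

**Theorem 3.1** (Frobenius guarantee). *Algorithm 1 makes $O(\min\{n,k\epsilon^{-1/3}\log^{2/3}(1/\epsilon)\})$ queries. With probability at least $0.95$,*
$$\|Aw_i\|^2\ge\sigma_i^2-C\epsilon\tau/k\quad\text{for all }i\le k.$$
*Hence it achieves (F) after $\epsilon$ is rescaled by a constant.*

The proof is in Appendix B. Its main step shows that preconditioning turns an additive gap $\alpha$ into a relative gap of order $\rho^2/\kappa$. Each of the $O(\rho)$ shifts then costs a $1/\rho$ fraction of the budget.

**Theorem 3.2** (Spectral and variance guarantee). *For $k\le n/2$ and $\epsilon\le1/10$, both $Q_S$ and $Q_V$ are $O(\min\{n,k\log(n/k)/\sqrt\epsilon\})$.*

Plain block Krylov iteration suffices for this theorem; see Appendix A.

## 4 Lower bounds via decoy eigenvalues

### 4.1 Hardness of a planted kernel

Fix integers $d>k$ and $a\ge0$, and put $N=d-k$. Let $\pi_a$ be the eigenvalue density of Fact 2.2 for an $N\times(d+a)$ Gaussian matrix. Let $\mathbb P_a$ be the law of
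$$H=O\,\mathrm{diag}(0_k,\mu)\,O^\top,$$
where $\mu\sim\pi_a$ and $O$ is an independent Haar orthogonal matrix. Let $X\in\mathbb R^{d\times k}$ be an orthonormal basis of $\ker H$. For an algorithm whose queries to $H$ span $\mathcal V$, define
$$D=\det\big(X^\top(I-\Pi_{\mathcal V})X\big).$$

**Theorem 4.1** (High precision is expensive). *Let $k\le a\le d/16$. Every algorithm making at most $d/2$ queries to $H\sim\mathbb P_a$ satisfies $\mathbb E[D^{-a}]\le e^{16a^2}$. In particular,*
$$\Pr[D\le e^{-32a}]\le e^{-16a^2}.$$

Appendix C.1 contains the proof. The very small failure probability will let us give the algorithm advice about the spectrum and take a union bound over that advice.

### 4.2 From high precision to moderate precision

The construction below perturbs the smallest nonzero eigenvalues of $H$ so that each is uniform in a short interval. It then draws decoys from the same intervals.

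> **Construction 2: The hard distribution**
>
> **Input:** $k,d,m,n$ with $L=\log(m/k)\ge L_0$ and $RkL\le d\le m/2\le n/2$. Here $R=10^7$, and $L_0$ is a large absolute constant. Set
> $$a=\lfloor kL/128\rfloor,\quad J=Ra,\quad s=\lfloor m/(2J)\rfloor,$$
> $$\bar\mu=10^{-6}J^2/d,\quad w=\bar\mu/J^3,\quad\gamma=10^{-7}a^2/d^2.$$
>
> 1. Draw $\mu\sim\pi_a$ conditioned on $\mathcal G=\{\mu_1\ge10^{-6}a^2/d,\ \mu_{J+1}\ge\bar\mu,\ \mu_N\le9d\}$. Let $J'\le J$ be the number of $\mu_j$ below $\bar\mu$.
> 2. For $j\le J'$, put $c_j=\lfloor\mu_j/w\rfloor+2j$. Draw $\nu_j$ and $s-1$ *decoys* independently and uniformly from $[wc_j,w(c_j+1))$.
> 3. For $j>J'$, put $\nu_j=\mu_j+(2J+2)w$.
> 4. Draw independent Haar matrices $O$ and $U$, of sizes $d$ and $n$. Put $H=O\,\mathrm{diag}(0_k,\nu)\,O^\top$ and
> $$B=U\Big(\tfrac1{10d}H\ \oplus\ \tfrac1{10d}\mathrm{diag}(\text{decoys})\ \oplus\ I\Big)U^\top\in\mathbb R^{n\times n}.$$
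> 5. **Output** $A=I-B$.

**Theorem 4.2** (Moderate precision is expensive). *The matrix $A$ is positive semidefinite and has rank at most $m$. It satisfies $\sigma_1=\dots=\sigma_k=1$ and $\sigma_{k+1}\le1-\gamma$, where $\gamma\ge10^{-12}(kL/d)^2$. For any algorithm making at most $d/4$ queries, the event*
$$\|AW\|_F^2\ge k(1-\gamma/4)\quad\text{or}\quad\|A(I-WW^\top)\|^2\le1-\gamma/2\tag{1}$$
*has probability at most $1/5$.*

We prove this in Appendix C.2. Deleting the decoy coordinates reduces the error near the top of the spectrum by a factor of about $s$. A cheap polynomial filter removes the rest, and Theorem 4.1 applies. Choosing $m$ and $d$ as in Appendix C.3 gives the following.

**Corollary 4.3.** *There is an absolute $\epsilon_0>0$ such that, for all $k\le n/2$ and $\epsilon\le\epsilon_0$,*
$$Q_F=\Omega\big(\min\{n,k\epsilon^{-1/3}\log^{2/3}(1/\epsilon)\}\big),\qquad Q_S,Q_V=\Omega\big(\min\{n,k\log(n/k)/\sqrt\epsilon\}\big).$$

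*Remark 1.* To see where the exponent $2/3$ comes from, take $m\approx2d$. Criterion (F) allows a loss of order $\epsilon d$, while missing the top eigenspace loses $k\gamma\approx k^3L^2/d^2$. These balance at $d\approx k(L^2/\epsilon)^{1/3}$.

*Remark 2.* The constants in the lower bounds are absolute but very poor. We have not tried to optimize them.

## 5 Future directions

It remains to find equally sharp bounds for the other Schatten norms. We also do not know whether unpreconditioned block Krylov iteration attains Theorem 3.1, or how Algorithm 1 behaves in finite precision.

## A Block Krylov iteration

*Proof of Lemma 2.3.* Work in the eigenbasis of $S$. Split $S=\mathrm{diag}(S_1,S_2)$ and $\Omega=(\Omega_1;\Omega_2)$ after $k$ coordinates, and let $\Phi=\|S_2^{1/2}\Omega_2\Omega_1^\dagger\|$. Fact 2.1 gives
$$\mathbb E\Phi\le\sqrt{s_{k+1}}+4\sqrt{\mathrm{tr}\,S_2/k}\le5\sqrt\omega.$$
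So $\Phi^2\le25\omega/\delta^2$ with probability at least $1-\delta$. Assume this event.

Fix $i\le k$ with $s_i>0$, since (a) is trivial otherwise. Put $b=s_i/(1+g)$, $p(x)=xT_q(x/b)$ and $T=T_q(1+g)$. Then $T\ge\frac12(1+\sqrt{2g})^q$, so $T^2\ge e^{q\sqrt g}/4$. Also $p(x)\ge Tx$ for $x\ge s_i$, and $|p(x)|\le\sqrt{bx}$ on $[0,b]$.

Let $y\in\mathbb R^k$ be supported on the first $i$ coordinates, and take inverses on those coordinates. The vector
$$x=p(S)\,\Omega\,\Omega_1^\dagger\,p(S_1)^{-1}y$$
lies in $\mathcal K$ and has the form $(y,z)$. These vectors form an $i$-dimensional space. The part $z_0$ of $z$ on eigenvalues at most $b$ satisfies
$$\|z_0\|\le\sqrt b\,\Phi\,\|S_1^{-1}y\|/T\le\sqrt\Delta\,\|S_1^{-1/2}y\|.\tag{2}$$
Thus $s_i\|z_0\|^2\le\Delta\|x\|^2$. It follows that $x^\top(S-bI)x\ge-b\|z_0\|^2\ge-\Delta\|x\|^2$, which proves (a).

Under the hypothesis of (b) we have $z=z_0$. Hence $x^\top(S-s_iI)x\ge-\Delta\|x\|^2$, and (2) bounds the distance from $(y,0)$ to $\mathcal K$. These are the two claims of (b). ∎

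*Proof of Theorem 3.2.* Reading $A$ takes $n$ queries, so assume $k/\sqrt\epsilon\le n$. Then $\log(1/\epsilon)\le2\log(n/k)$. Put $\lambda=\lambda_{k+1}$, and apply Lemma 2.3 to $M$ with $g=\epsilon$ and $\delta=1/3$. Since $\omega\le\lambda n/k$, a depth $q=O(\log(n/k)/\sqrt\epsilon)$ gives $\Delta\le\epsilon^3\lambda$. Let $W$ hold the top $k$ Ritz vectors on $\mathcal K$.

Part (a) gives $\theta_i\ge(1-2\epsilon)\lambda_i$, which is (V) up to rescaling. If $\lambda=0$, part (b) shows that $\mathcal K$ contains the range of $M$, and (S) is exact. Assume now that $\lambda>0$.

Let $\Lambda$ and $U$ collect the eigenvalues of $M$ that are at least $(1+\epsilon)\lambda$ and their eigenvectors. Put $G=U\Lambda^{1/2}$ and $\Pi=\Pi_{\mathcal K}$. Then
$$M\preceq(1+\epsilon)\lambda I+GG^\top,\qquad\|(I-\Pi)G\|^2\le\epsilon^3\lambda,$$
and so $\|M^{1/2}(I-\Pi)\|^2\le3\lambda$.

Let $Z$ hold the remaining Ritz vectors, and put $\Theta=Z^\top MZ\preceq\lambda I$ and $Y=Z^\top G$. From $MG=G\Lambda$ and $Z^\top M\Pi=\Theta Z^\top$ we get
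$$Y\Lambda=\Theta Y+Z^\top M(I-\Pi)G.$$
Therefore $\epsilon\lambda\|Y\|\le\sqrt\lambda\sqrt{3\lambda}\sqrt{\epsilon^3\lambda}$, that is, $\|Y\|^2\le3\epsilon\lambda$. This gives $\|(I-WW^\top)G\|^2\le4\epsilon\lambda$, and hence $\|A(I-WW^\top)\|^2\le(1+5\epsilon)\lambda$. Rescaling $\epsilon$ completes the proof. ∎

## B Analysis of Algorithm 1

The parameters satisfy $2\le t\le2/\epsilon$ and $25\le\kappa\le50/\epsilon$. We first analyze the sketch, and then the preconditioner.

**Lemma B.1.** *With probability at least $0.97$,*
$$\tau\le\hat\tau\le C\tau,\qquad\mathrm{tr}\,E\le\hat\tau,\qquad\|\Pi^\perp M^2\|\le\beta^2,\qquad\|E\|\le\beta.\tag{3}$$

*Proof.* Each of the following three estimates fails with probability at most $0.01$.

First, Fact 2.1(3) for $A^\top$ and Markov's inequality give $\mathrm{tr}\,E=\|A\Pi^\perp\|_F^2\le C\tau$.

Second, $\mathrm{Var}(z^\top Ez)\le2(\mathrm{tr}\,E)^2$, so Chebyshev's inequality gives $\mathrm{tr}\,E\le2\hat e\le3\,\mathrm{tr}\,E$. Consequently
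$$\tau\le\mathrm{tr}\,M-\textstyle\sum_{i\le k}\theta_i(M,\mathcal Q)\le\hat\tau\le3\,\mathrm{tr}\,E+\tau.$$

Third, $\lambda_j\le2\tau/j$ for $j>r\ge2k$. Fact 2.1(3) for $M^2$ then gives $\mathbb E\|\Pi^\perp M^2\|\le22\tau^2/r^2$. By Markov's inequality, $\|\Pi^\perp M^2\|\le(50\tau/r)^2\le\beta^2$.

Finally, $\|E\|^2\le\|\Pi^\perp M\|^2=\|\Pi^\perp M^2\Pi^\perp\|\le\beta^2$. ∎

**Lemma B.2.** *Suppose (3) holds and Step 4 runs. Then each $S_\sigma$ is positive semidefinite, with $\mathrm{tr}\,S_\sigma\le Ck/\epsilon$. If $\lambda_i\ge\sigma+\alpha$, the $i$-th eigenvalue of $S_\sigma$ is at least $1+\zeta$, where $\zeta=\rho^2/(12\kappa)$.*

*Proof.* Write $P=P_\sigma$. We have $\alpha\le\eta\le\beta\le\rho\beta\le\sigma$. Decompose
$$S_\sigma=\big[I+(\widehat M-\sigma I)P^{-1}\big]+P^{-1/2}EP^{-1/2}.$$
The bracket has eigenvalues in $[0,2]$ and vanishes on $\ker\widehat M$. Since $\mathrm{rank}\,\widehat M\le8r$, we get $S_\sigma\succeq0$ and $\mathrm{tr}\,S_\sigma\le16r+\hat\tau/\alpha\le Ck/\epsilon$.

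Split any vector as $x=x_++x_-$, according to whether the eigenvalues of $M$ are above $\sigma/2$ or not. By (3),
$$\|Ex_+\|\le\beta\|\Pi^\perp x_+\|\le\beta^3\|M^{-2}x_+\|\le4\eta\|x\|,$$
$$\|Ex_-\|\le\beta\|x_-\|\le2\|(M-\sigma I)x\|.$$
Hence $\|(\widehat M-\sigma I)x\|\le3\|(M-\sigma I)x\|+4\eta\|x\|$. By Cauchy–Schwarz,
$$P^2\preceq(\widehat M-\sigma I)^2+\eta^2I\preceq26\big((M-\sigma I)^2+\eta^2I\big).$$
The square root is operator monotone, so $P\preceq6(|M-\sigma I|+\eta I)$.

On the span of the top $i$ eigenvectors of $M$ we have $|M-\sigma I|=M-\sigma I\succeq\alpha I$. There,
$$x^\top Px\le(12\eta/\alpha)\,x^\top(M-\sigma I)x.$$
Since $\alpha/(12\eta)=\zeta$, the Courant–Fischer theorem gives the last claim. ∎

*Proof of Theorem 3.1.* Steps 1 and 2 cost $O(kt)$ queries. Step 3 costs $O(k\ell\sqrt\kappa)$. So does Step 4, which has $O(\rho)$ shifts and $\rho\le\sqrt\kappa$. Step 5 costs $O(\dim\mathcal S)$. Since $t^3\ge\ell^2/\epsilon$, we have $\ell\sqrt\kappa=O(t)$, and the total is $O(kt)$.

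If $\tau=0$, then $\mathcal Q$ almost surely contains the range of $M$, and the output is exact. Otherwise assume (3). It suffices to prove $\theta_i(M,\mathcal S)\ge\lambda_i-5\alpha$ for each $i\le k$.

*Case 1: $\lambda_k>\beta\sqrt\kappa$.* Let $y$ be a unit vector in the span of the top $i$ eigenvectors, and put $z=\Pi^\perp y$. By (3),
$$\|z\|\le\beta^2/\lambda_i^2\le\tfrac12,\qquad\|\Pi^\perp(M-\lambda_iI)y\|\le\beta^2/\lambda_i.$$
The vector $x=y-z\in\mathcal Q$ has $\|x\|^2\ge3/4$, and
$$x^\top(M-\lambda_iI)x\ge-2z^\top(M-\lambda_iI)y-\lambda_i\|z\|^2\ge-3\beta^4/\lambda_i^3.$$
So $\theta_i(M,\mathcal Q)\ge\lambda_i-4\beta^4/\lambda_i^3\ge\lambda_i-\alpha$.

*Case 2: $\lambda_k\le\beta\sqrt\kappa$.* Apply Lemma 2.3 to Step 3, with $g=1/\kappa$ and $\delta=0.01$. Here $\omega\le\alpha(\kappa^{3/2}+1/\epsilon)$, so $\Delta\le\alpha$ when $C_0$ is large. Part (b) settles every $i$ with $\lambda_i\ge(1+1/\kappa)\lambda_{k+1}$. For any other $i\le k$, part (a) at index $k$ gives
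$$\lambda_i\le(1+1/\kappa)^2(\vartheta+\alpha)\le\vartheta+(3\vartheta/\beta+2)\alpha.\tag{4}$$
We have $\theta_i(M,\mathcal S)\ge\vartheta$, so we are done if $\vartheta<\beta$ or $\lambda_i<\vartheta+\alpha$.

Otherwise $\beta\le\vartheta\le\lambda_k\le\beta\sqrt\kappa$, and Step 4 runs. By (4), one of its shifts satisfies $\sigma+\alpha\le\lambda_i<\sigma+2\alpha$.

Apply Lemma 2.3 to every $S_\sigma$, with $g=\zeta/3$ and $\delta=0.01/(3\rho+2)$. By Lemma B.2, $\omega\le C/\epsilon$. The quantities $1/\delta$ and $1/\zeta$ are also polynomial in $1/\epsilon$, while $q'\sqrt g\ge C_0\ell/6$. So $\Delta\le\zeta/2$ when $C_0$ is large. For the chosen shift, part (a) and Lemma B.2 give
$$\theta_i\big(S_\sigma,\mathcal K_{q'}(S_\sigma)\big)\ge\frac{1+\zeta}{1+\zeta/3}-\frac\zeta2\ge1.$$
Thus $M-\sigma I$ is nonnegative on an $i$-dimensional subspace of $P_\sigma^{-1/2}\mathcal K_{q'}(S_\sigma)$. Hence $\theta_i(M,\mathcal S)\ge\sigma\ge\lambda_i-2\alpha$.

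The total failure probability is at most $0.05$. Summing over $i$ gives $\|A(I-WW^\top)\|_F^2\le(1+C\epsilon)\tau$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 4.1

Fix the algorithm's coins. We may assume that it makes exactly $\lfloor d/2\rfloor$ orthonormal queries, since extra queries only decrease $D$.

Let $\mathcal F_t$ be the transcript after $t$ queries, and let $D_t$ be the value of $D$ at that time. Complete the queries to an $\mathcal F_t$-measurable orthonormal basis. In this basis, write
$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad K=H_{11}^{-1}H_{12},\qquad S_t=H_{22}-H_{21}K,\qquad F=I+K^\top K.$$
The matrices $H_{11}$, $K$ and $F$ are $\mathcal F_t$-measurable. Let $Z$ be an orthonormal basis of $\ker S_t$. Write $\mathrm{pdet}$ for the product of the nonzero eigenvalues.

**Lemma C.1.** *Under $\mathbb P_a$, given $\mathcal F_t$, the span of $Z$ has density proportional to $\det(Z^\top FZ)^{a/2}$ with respect to the uniform law on $k$-dimensional subspaces of $\mathbb R^{d-t}$. If $(0,v)$ is the next query, then*
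$$D_t=\det(Z^\top FZ)^{-1},\qquad D_{t+1}=D_t\,(1-\|Z^\top v\|^2).$$

*Proof.* Consider first $\mathbb P_0$, which is the law of $G^\top G$ for an $N\times d$ Gaussian matrix $G$. As in [BHSW20], $H_{11}$ is almost surely invertible, and given $\mathcal F_t$ the matrix $S_t$ is Wishart in dimension $d-t$ with $N-t$ degrees of freedom.

To check this for one query, rotate the query to $e_1$ and write $G=[g,G']$. The answer is a function of $\|g\|$ and $g^\top G'$. The Schur complement is $G'^\top(I-gg^\top/\|g\|^2)G'$, which is an independent Wishart matrix. Each later query is equivalent to a query to the current Schur complement, so induction gives the claim. In particular, $\ker S_t$ is uniform and independent of $\mathrm{pdet}\,S_t$.

Now $H=\Gamma^\top\mathrm{diag}(H_{11},S_t)\Gamma$ with $\Gamma=\begin{pmatrix}I&K\\0&I\end{pmatrix}$. Therefore
$$\det(H+xI)=\det\big(\mathrm{diag}(H_{11},S_t)+x\,\Gamma^{-\top}\Gamma^{-1}\big).$$
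Comparing the coefficients of $x^k$ gives
$$\mathrm{pdet}\,H=\det H_{11}\cdot\mathrm{pdet}\,S_t\cdot\det(Z^\top FZ).$$
By Fact 2.2, $d\mathbb P_a/d\mathbb P_0$ is proportional to $(\mathrm{pdet}\,H)^{a/2}$. Bayes' rule now gives the stated density.

An orthonormal basis of $\ker H$ is $X=(-KZ;\,Z)(Z^\top FZ)^{-1/2}$. Both determinant formulas follow from its lower block. ∎

**Lemma C.2.** *Let $k\le a$, let $F\succ0$ be $d'\times d'$, and suppose that $b=(d'-k)/2\ge2a$. Let the span of $Z\in\mathbb R^{d'\times k}$ have density proportional to $\det(Z^\top FZ)^{3a/2}$. Then, for every unit vector $v$,*
$$\mathbb E\,(1-\|Z^\top v\|^2)^{-a}\le e^{4a^2/b}.$$

*Proof.* Under the uniform law, $u=\|Z^\top v\|^2$ is $\mathrm{Beta}(k/2,b)$. We can represent the subspace by the basis $[Z',\ \sqrt u\,v+\sqrt{1-u}\,y]$, where $[Z',y]$ is a uniform orthonormal $k$-frame in $v^\perp$, independent of $u$.

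Condition on $Z'$ and on $y$ up to sign. Let $f_1,f_2$ be the components of $F^{1/2}v$ and $F^{1/2}y$ orthogonal to the range of $F^{1/2}Z'$. Then
$$\det(Z^\top FZ)=\det(Z'^\top FZ')\,\big\|\sqrt u\,f_1\pm\sqrt{1-u}\,f_2\big\|^2.$$
So the tilt multiplies the density of $u$ by a constant times
$$u^{3a/2}\,\psi\Big(\sqrt{(1-u)/u}\Big),\qquad\psi(x)=\|f_1+xf_2\|^{3a}+\|f_1-xf_2\|^{3a}.$$
The function $\psi$ is even and convex, hence nondecreasing on $[0,\infty)$. The density of $u$ relative to $\mathrm{Beta}(2a,b)$ is proportional to $u^{(k-a)/2}\psi(\sqrt{(1-u)/u})$, which is nonincreasing in $u$. Thus $u$ is stochastically dominated by $\mathrm{Beta}(2a,b)$, and
$$\mathbb E(1-u)^{-a}\le\prod_{i=0}^{2a-1}\frac{b+i}{b-a+i}\le(1-a/b)^{-2a}\le e^{4a^2/b}.\qquad∎$$

*Proof of Theorem 4.1.* By Lemma C.1, weighting the conditional law by $D_t^{-a}$ produces the law in Lemma C.2, with $b=(d-t-k)/2\ge d/8$. Hence
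$$\mathbb E[D_{t+1}^{-a}\mid\mathcal F_t]\le e^{32a^2/d}\,\mathbb E[D_t^{-a}\mid\mathcal F_t].$$
Take expectations and iterate from $D_0=1$. Markov's inequality gives the tail bound. ∎

### C.2 Proof of Theorem 4.2

For large $L_0$, the parameters satisfy $k\le a\le d/16$, $a\ge kL/256$ and $J\le d/128$.

Every $\nu_j$ and every decoy lies in $[\mu_1,10d]$. So the nonzero eigenvalues of $B$ lie in $[\gamma,1]$. Also $\mathrm{rank}\,A\le d+(s-1)J\le m$. This proves the structural claims.

We next show that the perturbed spectrum is dominated by $\pi_a$ (Lemma C.3), that (1) bounds the total error (Lemma C.4), and that the decoys absorb most of it (Lemma C.5).

**Lemma C.3.** *In Construction 2, the law of $H$ has density at most $2$ with respect to $\mathbb P_a$. The list $c=(c_1,\dots,c_{J'})$ takes at most $J^{4J}$ values.*

*Proof.* Let $G$ be the $N\times(d+a)$ Gaussian matrix defining $\pi_a$. By Fact 2.1(2), $\mathbb E\|G^\dagger\|\le e\sqrt{2d}/a$. So the first condition in $\mathcal G$ fails with probability at most $0.01$.

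By interlacing, $\mu_{J+1}$ is at least the smallest squared singular value of the first $N-J$ rows of $G$. The same argument therefore handles the second condition. Fact 2.2 handles the third, and $\Pr[\mathcal G]\ge0.97$.

For $j\le J'$, the displacement $\nu_j-\mu_j$ lies in $((2j-1)w,(2j+1)w)$. For $j>J'$ it equals $(2J+2)w$. The displacements are thus positive and nondecreasing in $j$, and their sum is at most $d(2J+2)w\le1$. Moving from $\mu$ to $\nu$ decreases neither the power factors nor the Vandermonde factors in Fact 2.2. Hence $\pi_a(\mu)\le e^{1/2}\pi_a(\nu)$.

The vector $\nu$ determines $J'$, as the number of its entries below $\bar\mu+(2J+1)w$. It therefore determines $c$. Its density is the average of $\pi_a(\cdot\mid\mathcal G)$ over a cube of side $w$ in the first $J'$ coordinates, with the other coordinates shifted back. This average is at most $e^{1/2}\pi_a(\nu)/0.97\le2\pi_a(\nu)$.

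Finally, $c$ has at most $J$ entries, each in $\{1,\dots,J^3+2J\}$. ∎

Fix the algorithm's coins, so that $W$ is a function of $A$. Let $\Pi_0$ project onto $\ker B$, and put $h=\lceil k/2\rceil$.

Take the $h$ principal vectors of $\mathrm{range}(W)$ that make the smallest angles with $\ker B$, breaking ties by a fixed measurable rule. When possible, rescale them to form $Y\in\mathbb R^{n\times h}$ such that $\Pi_0Y$ has orthonormal columns. Then $Y$ is also a function of $A$.

**Lemma C.4.** *On the event (1), $Y$ is defined and $\mathrm{tr}(Y^\top B^\dagger Y)\le4h/\gamma$.*

*Proof.* Suppose the first alternative in (1) holds. Since $A^2\preceq I-\gamma(I-\Pi_0)$, the squared sines of the principal angles sum to at most $k/4$. At least $h$ of them are therefore at most $1/2$. Each column $y$ of $Y$ then has $\|(I-\Pi_0)y\|\le1$, so $y^\top B^\dagger y\le1/\gamma$.

Suppose instead that the second alternative holds, and put $\Sigma=A^2-(1-\gamma/2)I$. This matrix equals $\gamma/2$ on $\ker B$. Each nonzero eigenvalue $b$ of $B$ gives it an eigenvalue in $[-2b,-\gamma/2]$. By assumption, its quadratic form is nonpositive on $\mathrm{range}(W)^\perp$.

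We claim that $y^\top\Sigma^{-1}y\ge0$ for all $y\in\mathrm{range}(W)$. Otherwise $x=\Sigma^{-1}y$ has $x^\top\Sigma x<0$, lies outside $\mathrm{range}(W)^\perp$, and is $\Sigma$-orthogonal to that space. The form would then be nonpositive on a space of dimension $n-k+1$, although $\Sigma$ has $k$ positive eigenvalues.

The claim gives $\frac12y^\top B^\dagger y\le\frac2\gamma\|\Pi_0y\|^2$. So $\Pi_0$ is injective on $\mathrm{range}(W)$, and the bound follows. ∎

Put $b_j=\nu_j/(10d)$, and let $x_j$ be the corresponding unit eigenvector of $B$. On the event (1), define
$$\xi=\sum_{j\le J'}\|Y^\top x_j\|^2/b_j,$$
and put $\xi=0$ elsewhere.

**Lemma C.5.** *$\mathbb E\,\xi\le4h/(\gamma s)$.*

*Proof.* Condition on $\mu$. The eigenvectors of $B$ are the columns of $U(O\oplus I)$, which is a Haar matrix independent of the eigenvalues. In each of the $J'$ intervals, $\nu_j$ and its $s-1$ decoys are i.i.d.

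Exchanging the label of each genuine eigenpair with that of its $i$-th decoy therefore preserves the joint law. It also leaves $A$, $Y$ and the event (1) unchanged. So $\xi$ and its $s-1$ analogues for the decoys have equal expectations. By Lemma C.4, their sum is at most $4h/\gamma$. ∎

*Proof of Theorem 4.2.* Put
$$\bar b=\frac{\bar\mu}{10d}=R^2\gamma,\qquad q=\Big\lceil\frac L{\sqrt{\bar b}}\Big\rceil,\qquad p(x)=T_q\Big(\frac{1+\bar b-2x}{1-\bar b}\Big)\Big/\,T_q\Big(\frac{1+\bar b}{1-\bar b}\Big).$$
Then $p(0)=1$, $|p|\le1$ on $[0,1]$, and $|p|\le2e^{-2q\sqrt{\bar b}}\le2e^{-2L}$ on $[\bar b,1]$.

*The simulator.* For each possible list $c$, define an algorithm $\mathcal A_c$ with query access to $H$.

1. It draws $U$, and draws decoys from the intervals specified by $c$.
2. It runs the given algorithm on the resulting $A$. Each query to $A$ costs one query to $H$.
3. It takes the first $d$ rows $W_0$ of $U^\top W$, and queries the columns of $W_0,HW_0,\dots,H^qW_0$.

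Since $\sqrt{\bar b}=10^{3.5}a/d$ and $kL\le256a$, the last step uses $k(q+1)\le d/12+2k\le d/4$ queries. So $\mathcal A_c$ makes at most $d/2$ queries.

Apply Theorem 4.1 and Lemma C.3 to each fixed $c$, and take a union bound. The simulator that uses the true list satisfies
$$\Pr[D\le e^{-32a}]\le2J^{4J}e^{-16a^2}\le0.1.\tag{5}$$
The last inequality holds because $J=Ra$ and $a\ge L_0/256$ is large. With the true list, the simulated $A$ has exactly the law of Construction 2.

*Its precision.* By Lemma C.5, $\Pr[\xi>40h/(\gamma s)]\le0.1$. Suppose that (1) holds and that $\xi\le40h/(\gamma s)$. Let $Y_0$ be the first $d$ rows of $U^\top Y$. The simulator's query span contains the columns of
$$p\big(H/(10d)\big)\,Y_0=X_0+E_0.$$
Here $X_0$ has $h$ orthonormal columns in $\ker H$, and $\|E_0\|_F^2=\sum_{j\le N}p(b_j)^2\|Y^\top x_j\|^2$.

Terms with $b_j<\bar b$ have $j\le J'$, so they contribute at most $\bar b\,\xi$. The other terms contribute at most $4e^{-4L}\,\mathrm{tr}(Y^\top B^\dagger Y)$, because $b_j\le1$. Therefore
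$$\frac{\|E_0\|_F^2}h\le\frac{40R^2}s+\frac{16e^{-4L}}\gamma\le e^{-L/2}.$$
The last step uses $s\ge32e^L/(RL)$, $1/\gamma\le10^7e^{2L}$ and $L\ge L_0$.

Extend $X_0$ to an orthonormal basis of $\ker H$. By Hadamard's inequality, $D$ is at most the product of the squared distances from these basis vectors to the query span. Each distance is at most one, and the first $h$ are bounded by the column norms of $E_0$. The AM–GM inequality gives
$$D\le\big(\|E_0\|_F^2/h\big)^h\le e^{-kL/4}\le e^{-32a}.$$
Together with (5), this shows that (1) has probability at most $0.1+0.1=1/5$. ∎

### C.3 Proof of Corollary 4.3

*A preliminary $\Omega(k)$ bound.* Let $A$ be a uniformly random orthogonal projector of rank $k$. For $\epsilon\le1/10$, each criterion implies $\|AW\|_F^2\ge0.9k$.

Given a query $v$ and its answer, the span of $\{v,Av\}$ is invariant under $A$, and $A$ is a uniformly random projector on its complement. By induction, after $t$ queries the conditional mean of $A$ is at most $\Pi_{\mathcal E}+\frac k{n-2t}I$, for a known space $\mathcal E$ of dimension at most $2t$. For $t\le k/40$,
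$$\mathbb E\|AW\|_F^2\le2t+\frac{k^2}{n-2t}\le0.57k<\tfrac23\cdot0.9k.$$
So more than $k/40$ queries are needed.

*Criteria (S) and (V).* Put $m=n$ and $L=\log(n/k)$. If $L<L_0$, then $n=O(k)$ and the preliminary bound suffices. Otherwise take
$$d=\big\lfloor\min\{n/2,\ 5\cdot10^{-7}kL/\sqrt\epsilon\}\big\rfloor.$$
For large $L_0$ and small $\epsilon_0$ we have $d\ge RkL$, and $\gamma\ge4\epsilon$. Each of (S) and (V) then implies (1). By Theorem 4.2, more than $d/4$ queries are needed.

*Criterion (F).* Put $x_0=10^{-5}(\log^2(1/\epsilon)/\epsilon)^{1/3}$, $m=\lfloor\min\{n,kx_0\}\rfloor$ and $L=\log(m/k)$. We must prove a bound of $\Omega(m)$. If $L<L_0$, the preliminary bound suffices. Otherwise take $d=\lfloor m/2\rfloor$, which is at least $RkL$.

Since $\tau\le m$, criterion (F) implies $\|AW\|_F^2\ge k-3\epsilon m$. The function $x^3/\log^2x$ is increasing for $x\ge e$, and $\log x_0\ge\frac14\log(1/\epsilon)$ when $\epsilon_0$ is small. Hence
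$$\frac{\epsilon\,(m/k)^3}{L^2}\le\frac{\epsilon x_0^3}{\log^2x_0}\le16\cdot10^{-15}.$$
As $\gamma\ge4\cdot10^{-12}(kL/m)^2$, this gives $3\epsilon m\le k\gamma/4$. So (F) implies (1), and more than $d/4=\Omega(m)$ queries are needed. ∎
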